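# The Logarithm in DESTRESS: The Communication Price of Computation-Optimal Decentralized Nonconvex Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of many small devices need optimization methods that save both gradient evaluations and communication rounds. For a nonconvex finite sum split among $n$ agents with $m$ samples each, the DESTRESS algorithm of Li, Li and Chi attains the optimal incremental first-order oracle (IFO) complexity. When $n\gg m$, it does so by activating agents at random, and its round complexity exceeds the known lower bound by a factor $\log(n/m)$.

We show that, at a fixed spectral gap, this factor is necessary for every algorithm that activates agents in this way. On a network that is periodically relabeled at random, a factor $\log(n/m)/\log\log(n/m)$ is necessary for *every* IFO-optimal algorithm, and this is tight for $m\le n^{0.99}$. No such factor is needed when computation is free, so no algorithm on this network is optimal in both resources. On static networks, the logarithm can be beaten by keeping the computation in one place for several steps. This reduces the factor to $O(\sqrt{\log n})$ on every network and removes it on bounded-degree expanders.

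## 1 Introduction

In sensor networks and cross-device learning, there may be far more agents than samples per agent. The agents aim to solve

$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1m\sum_{z\in\mathcal M_i}\ell(x;z),
$$

where agent $i$ holds the dataset $\mathcal M_i$ and talks only to its neighbors. There are $N=mn$ sample losses, each $L$-smooth and possibly nonconvex. Given $f(0)-\inf f\le\Delta$, the goal is a point with $\|\nabla f(x)\|^2\le\epsilon$. Let $\alpha$ be the mixing rate of the network, and write

$$
T=\frac{L\Delta}{\epsilon},\qquad R_0=\frac{T}{\sqrt{1-\alpha}}.
$$

Each resource is well understood on its own. The optimal total number of IFO calls is $\Theta(N+\sqrt N\,T)$ [5, 15], and the worst-case number of rounds has leading order $R_0$ [9, 17]. DESTRESS [8] attains the first bound using

$$
O\Big(\frac{\log(2+n/m)}{\sqrt{1-\alpha}}\,\big(\sqrt N+T\big)\Big) \tag{1}
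$$

rounds. The logarithm appears when $n\gg m$, where the optimal budget of $\sqrt{mn}$ gradients per step leaves most agents idle. DESTRESS activates each agent with probability $p=\sqrt{m/n}$ and compensates with about $\log(1/p)$ times more mixing. This paper asks whether idle agents must be paid for in rounds.

### 1.1 Our contributions

Let $\Gamma=n(1-\alpha)/m$ be large and $T\ge\sqrt N$. We prove three results about IFO-optimal algorithms.

- **Random activation costs a logarithm.** On a static bounded-degree network, any algorithm that draws its active agents afresh in each round, at a rate common to all agents, needs $\Omega(R_0\log\Gamma)$ rounds. This matches (1) whenever $1-\alpha\ge(m/n)^{0.99}$.

- **On a changing network, every algorithm pays.** Relabel the same network at random every $\Theta(1/\sqrt{1-\alpha})$ rounds, independently of the algorithm. Then $\Omega(R_0\log\Gamma/\log\log\Gamma)$ rounds are necessary, however the active agents are chosen. With more IFO calls, $O(R_0)$ rounds suffice.

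- **On static networks, coordination helps.** A new algorithm, SPOTLIGHT, uses $O(R_0\sqrt{\log n})$ rounds on every static network. It uses $O(R_0)$ rounds on bounded-degree expanders and on the network of the first result.

The lower bounds allow arbitrary query points, shared randomness and unbounded messages.

| Network | Algorithms | Rounds divided by $R_0$ |
|---|---|---|
| static spider network (Section 2.1) | memoryless activation, as in DESTRESS | $\Theta(\log n)$ |
| shuffled spider network | all | $\Theta(\log n/\log\log n)$ |
| static spider network | all | $\Theta(1)$ |
| any static network | all | $O(\sqrt{\log n})$ |

*Table 1: Round complexity at the optimal IFO complexity, for $1-\alpha=\Theta(1)$, $m\le n^{0.99}$ and $T\ge\sqrt N$. The upper bound in the first row is (1). The other bounds are proved here.*

**Comparisons with existing results.**

- The round lower bounds of [9, 17], and their time-varying counterparts [6, 11], do not grow as the gradient budget shrinks. They therefore show no conflict between the two resources.
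- DEAREST [10] removes the term $\sqrt N$ from (1). Its first version has no logarithm in the leading term, but every agent draws $\lceil6\sqrt{m/n}\rceil\ge1$ samples per step. This costs $\Omega(nT)$ calls, which is suboptimal for $n\gg m$. The later version states its round complexity up to logarithmic factors.
- Logarithmic lower bounds on expanders appear in [7, 20]. They concern convex problems whose local smoothness constants far exceed the global one. Our bounds are in terms of the smoothness of each sample, and the logarithm comes from the gradient budget.

### 1.2 Additional related works

**Lower-bound constructions.** Gated chains, the bounded radial map and random rotations come from Carmon et al. [2]. Woodworth et al. [19] analyze queries ordered by a dependency graph. Peng et al. [15] give each component a noisy copy of a hidden direction. Subdivided expanders are used in [7]. Tensor powers are a standard way to separate correlations, as in [12], and our path count is the usual first-moment bound from first-passage percolation. We combine these tools with decoy subspaces that nearby agents cannot tell from the hidden direction.

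**Partial participation.** Decentralized methods with few active agents are studied in [3, 18], and random-walk sampling in [4]. SPOTLIGHT uses the recursive gradient estimator of [5, 13], an inner recursion adapted from DESTRESS, and Chebyshev mixing [16]. Computing one agent's output by simulating only its neighborhood is an idea of Parnas and Ron [14].

### 1.3 Paper organization and notation

Section 2 gives the model and the algorithm, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\otimes$ is the Kronecker product. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 2 Preliminaries and Proposed Algorithm

### 2.1 Preliminaries

**Mixing.** As in [8], a mixing matrix $W$ is supported on the edges and diagonal of an undirected graph. Its rows and columns sum to one, and its entries may be negative. Its mixing rate is $\alpha=\|W-\frac1n\mathbf 1\mathbf 1^\top\|_{\rm op}<1$.

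**Algorithms.** In each round $t=0,\dots,R$, every agent may make adaptive IFO calls, each returning the value and gradient of one of its own losses. It then sends arbitrary messages to its neighbors in the current graph. The agents share a random seed and know the current and past graphs. The number of calls has some finite cap independent of $d$. The IFO complexity $Q$ is the worst-case expected total number of calls.

**Definition 1 (Memoryless activation).** An algorithm has memoryless activation if its seed determines, for each round, a set of active agents who alone may make calls, subject to the following condition. There are numbers $p_t$ such that, given the earlier sets, each agent is active in round $t$ with probability at most $p_t$. The activation budget is $A=n\sum_tp_t$.

The sets may be correlated within a round and known in advance. DESTRESS satisfies the definition with $A\le Q$: it has $p_t=1$ at full gradients, $p_t=p$ at inner updates, and $p_t=0$ during extra mixing.

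**Light cones.** A *site* is a pair $(i,t)$ of an agent and a round. Write $(i',t')\preceq(i,t)$ if information held by $i'$ in round $t'$ can reach $i$ by round $t$. This includes $i'=i$ and $t'\le t$. The set

$$
\mathcal K(i,s,t)=\{(i',t')\preceq(i,t):\ t'\ge s\}
$$

is a *cone* of depth $t-s$. Partition the agents into $\nu$ *cells* of equal size, possibly singletons. The *load* of a cone is the number of cells that make a call at one of its sites.

**Definition 2 (Spread).** A network is $r$-spread if there is a fixed symmetric and reflexive relation "near" on cells such that:

1. any two cells meeting a common cone of depth less than $r$ are near;
2. each cell is near at most $\mu\nu$ cells.

Here $\mu$ is a small absolute constant, fixed in Lemma 1.

**Spider networks.** Let $\nu_1\le\nu_2$ be even integers above a large absolute constant. Take 3-regular graphs $\mathcal H_1,\mathcal H_2$ of these orders whose Laplacian gaps are bounded below by an absolute constant [1]. Their Cartesian product $\mathcal H$ is a 6-regular expander with $\nu=\nu_1\nu_2$ vertices, called *positions*. A *fiber* consists of the positions with a given first coordinate.

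A cell is a spider: a center with six legs, each a path of $\rho\ge1$ agents. Place one cell at each position and pair the leg tips along the edges of $\mathcal H$. Thus $n=(6\rho+1)\nu$. Take $W=I-\mathcal L/12$, where $\mathcal L$ is the graph Laplacian. Appendix B shows that $1-\alpha\asymp\rho^{-2}$, so $R_0\asymp\rho T$.

Epoch $e$ consists of rounds $e\rho,\dots,(e+1)\rho-1$. In the *static* network, cells never move. In the *shuffled* network, the cells of each fiber are placed by a fresh uniform permutation at the start of each epoch. The graph is always isomorphic to the static one.

### 2.2 The SPOTLIGHT algorithm

SPOTLIGHT takes $k$ descent steps in a small part of the network between two global aggregations.

> **Algorithm 1 (SPOTLIGHT).** Given $k$ and $H$, set $\eta=1/(100L)$, $\tau=\lceil\sqrt N/k\rceil$ and $x^{(0)}=0$. For $t=0,\dots,H-1$:
>
> 1. If $\tau$ divides $t$, set $s^{(t)}=\nabla f(x^{(t)})$. Otherwise, draw $k^2\tau$ independent uniform samples from the whole dataset and set
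> $$s^{(t)}=s^{(t-1)}+\frac1{k^2\tau}\sum_z\big[\nabla\ell(x^{(t)};z)-\nabla\ell(x^{(t-1)};z)\big].$$
> Aggregate this vector exactly and broadcast it.
> 2. Run an inner loop from $(x,s)=(x^{(t)},s^{(t)})$ to obtain $y_0=x,y_1,\dots,y_k$. Broadcast $x^{(t+1)}=y_k$.
>
> Output a uniformly random one of the $Hk$ points $y_j$ with $j<k$.

**The cone loop.** This inner loop uses:

- a matrix $P$ with unit row and column sums and $\|P-\frac1n\mathbf 1\mathbf 1^\top\|_{\rm op}\le\frac12$, which may vary between steps;
- a probability $p\ge k/n$;
- disjoint clusters of at least $1/p$ agents each, covering all but at most $n/k$ agents.

Let $\mathsf{Avg}$ average within each cluster. Starting from $u_i^0=x$ and $v_i^0=s$, consider

$$
u^{j+1}=P(u^j-\eta v^j),\qquad v^{j+1}=Pv^j+\mathsf{Avg}\,\delta^j, \tag{2}
$$

$$
\delta_i^j=\frac{\lambda_i^j}{p}\big[\nabla\ell(u_i^{j+1};z_i^j)-\nabla\ell(u_i^j;z_i^j)\big].
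$$

Here $\lambda_i^j\sim\text{Bernoulli}(p)$ and the uniform samples $z_i^j\in\mathcal M_i$ are independent. Uncovered agents use $\delta_i^j=0$.

Draw an *apex* $i^\star$ uniformly from a fixed set of at least $n/2$ agents, and return $y_j=u^j_{i^\star}$. Only the terms $\delta_i^j$ that can influence these points are evaluated. The others are replaced by zero, which leaves the returned points unchanged.

**The walk loop.** On a shuffled network, the agents that will influence the apex are not known in advance. Instead, a token starts at a uniform cell and follows a lazy random walk on the cells, drawing one uniform sample at each visit. With the next $b$ samples, it updates

$$
y_{j+1}=y_j-\eta\Big(s+\frac1b\sum_z\big[\nabla\ell(y_j;z)-\nabla\ell(x;z)\big]\Big).
$$

## 3 Lower Bounds and Performance Guarantees

### 3.1 Assumptions

We use the function class of [8], in arbitrary dimension.

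**Assumption 1 (Smoothness).** Every $\nabla\ell(\cdot\,;z)$ is $L$-Lipschitz.

**Assumption 2 (Initial gap).** $f(0)-\inf f\le\Delta$.

An algorithm *succeeds* if, on every such instance, its output satisfies $\|\nabla f\|^2\le\epsilon$ with probability at least $1/2$. The probability includes any shuffles. By Markov's inequality, $\mathbb E\|\nabla f\|^2\le\epsilon/2$ suffices.

### 3.2 Main theorems

Both lower bounds follow from one statement, proved in Appendix A.

**Theorem 1 (Light-cone bound).** There is an absolute constant $c_0>0$ with the following property. Let the network be $r$-spread, let $C\ge1$, and suppose $G=\lfloor c_0T/\log(2C)\rfloor\ge1$. For every algorithm there is a random instance satisfying Assumptions 1 and 2, independent of the seed and the graphs, for which the following holds with probability at least $0.9$.

If the output satisfies $\|\nabla f\|^2\le\epsilon$, then there are sites $(i_0,t_0)\preceq\dots\preceq(i_G,t_G)$ such that, for each $g\ge1$, a call is made at $(i_g,t_g)$ and

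$$
t_g-t_{g-1}\ge r\qquad\text{or}\qquad\mathcal K(i_g,t_{g-1},t_g)\text{ has load greater than }C. \tag{3}
$$

Informally, $C$ nearby cells can make only $O(\log C)$ steps of progress without outside help. In the hard instance, they can estimate a hidden direction with squared error about $1/C$. Each further step doubles this error, and the evidence needed to correct it is held by other cells.

The next three results are proved in Appendix B.

**Theorem 2 (Memoryless activation).** On a static spider network with $T\ge\log\nu$, every successful algorithm with memoryless activation satisfies

$$
R\gtrsim R_0\log\Big(2+\frac{\nu T}{A}\Big).
$$

In particular, taking $p_t=1$, every successful algorithm satisfies $R\gtrsim R_0$.

**Theorem 3 (Arbitrary algorithms).** On a shuffled spider network with $T\ge\log\nu$, every successful algorithm with $Q\le\nu T/\nu_1^3$ satisfies

$$
R\gtrsim R_0\,\frac{\log\nu_1}{\log\log\nu_1}.
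$$

**Corollary 1 (The price of optimal computation).** Let $\Gamma=n(1-\alpha)/m$ be sufficiently large. There is a spider network realizing $n$ and $1-\alpha$ up to constant factors on which, for $T\ge\sqrt N$, success requires:

1. $\Omega(R_0\log\Gamma)$ rounds in the static case, for memoryless activation with $A=O(N+\sqrt N\,T)$;
2. $\Omega(R_0\log\Gamma/\log\log\Gamma)$ rounds in the shuffled case, for any algorithm with $Q=O(N+\sqrt N\,T)$.

Thus no change to the estimator, step size or mixing scheme of DESTRESS can remove its logarithm at a fixed spectral gap. The last theorem, proved in Appendix C, shows what a different activation rule achieves.

**Theorem 4 (Guarantees for SPOTLIGHT).** Let $n\ge2$ and $T\ge\log n$. With suitable parameters, Algorithm 1 attains $\mathbb E\|\nabla f\|^2\le\epsilon$ with $Q=O(N+\sqrt N\,T)$ and:

1. $R=O(R_0\sqrt{\log n})$ on every static network;
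2. $R=O(R_0)$ on static spider networks, and on static networks with bounded degree and $1-\alpha=\Omega(1)$;
3. $R=O(R_0\log\nu/\log\log\nu)$ on shuffled spider networks.

With $O(\nu T)$ additional calls, it attains $R=O(R_0)$ on shuffled spider networks.

On static networks, each link carries $O(1)$ vectors per round. On shuffled networks, our implementation aggregates by flooding and uses long messages.

## 4 Conclusions

The logarithm in DESTRESS is unavoidable for its activation rule. On shuffled networks, all but a $\log\log$ factor of it is unavoidable for any IFO-optimal algorithm. On static networks, coordinated activation does better.

One case remains open. For unrestricted algorithms on the worst static network, we only place the overhead between a constant and $\min\{\log(2+n/m),\sqrt{\log n}\}$. Our hard instances also have very large dimension, so the lower bounds do not address fixed $d$.

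## A Proof of Theorem 1

### A.1 The instance

The instance has $G+1$ stages. Set $J=\lceil\log_2(3C+3)\rceil$. The large integers $\kappa$ and $M$ are chosen below.

**Hidden data.** Give $\mathbb R^{1+\nu\kappa}$ an orthonormal basis consisting of $\mathbf e_0$ and vectors $\mathbf e_{c,l}$, for cells $c$ and $1\le l\le\kappa$. For each stage $g$, draw an independent uniformly random linear isometry $U_g:\mathbb R^{1+\nu\kappa}\to\mathbb R^M$. Define:

- the hidden direction $w_g=U_g\mathbf e_0$;
- the hint of cell $c$, namely $w_{g,c}=U_g(\mathbf e_0+\mathbf e_{c,1})$;
- the orthogonal projection $\Pi_{g,c}$ onto the span of $w_g$ and all $U_g\mathbf e_{c',l}$ with $c'$ near $c$;
- the rank-one projections $Y_{g,j}=(w_gw_g^\top)^{\otimes2^j}$, for $0\le j\le J$.

**Variables.** The variable $x$ consists of square matrices $x_{g,j}$ of order $M^{2^j}$, ordered lexicographically. Put

$$
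\hat x_{g,j}=\frac{x_{g,j}}{\sqrt{1+\|x_{g,j}\|^2}},\qquad
a_{g,j}=\langle\hat x_{g,j},Y_{g,j}\rangle,\qquad
X^c_{g,j}=\Pi_{g,c}^{\otimes2^j}\,\hat x_{g,j}\,\Pi_{g,c}^{\otimes2^j},
$$

with the convention $a_{0,J}=1$.

**Losses.** Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac1{64}]$ and $1$ on $[\frac18,\infty)$. Let

$$
\Phi(X,Z)=\Psi(\operatorname{tr}X^3)\big(\|X\|^2+\langle Z,X\otimes X\rangle\big).
$$

Cell $c$ has the function

$$
F_c(x)=\frac{\|x\|^2}{32}-\sum_{g=1}^{G+1}\Big[\Psi(a_{g-1,J}^3)\big(1+\langle\hat x_{g,0},w_{g,c}w_{g,c}^\top\rangle\big)+\sum_{j<J}\Phi(X^c_{g,j},\hat x_{g,j+1})\Big]. \tag{4}
$$

The $g$th bracket is *stage $g$*, and its $J+1$ terms are *links*. At cell $c$, stage $g$ depends on $U_g$ only through $(w_{g,c},\Pi_{g,c})$. Let $F$ be the average of the $F_c$.

We need two lemmas, proved in Appendices D and E.

**Lemma 1 (Large gradients).** There are absolute constants $\mu$ and $L_0$ such that every $F_c$ is $L_0$-smooth and $F(0)-\inf F\le6(G+1)(J+1)$. Both bounds persist if stages are deleted. Moreover, $\|\nabla F(x)\|\ge1/128$ whenever some $a_{g,j}<1/2$.

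**Lemma 2 (Local hiding).** Let $S$ be a nonempty set of at most $C$ pairwise near cells. If $X$ is a function of $(w_{g,c},\Pi_{g,c})_{c\in S}$ with $\|X\|\le1$, then

$$
\Pr\big(\langle X,Y_{g,J}\rangle>1/4\big)\le2^{J+7}/\sqrt\kappa .
$$

Give every sample in cell $c$ the loss $(L\beta^2/L_0)F_c(x/\beta)$, where $\beta=200L_0\sqrt\epsilon/L$. Assumption 1 holds. The initial gap is $O(GJ\epsilon/L)$, so Assumption 2 holds for small $c_0$. A point with $\|\nabla F\|\ge1/128$ corresponds to one with $\|\nabla f\|^2>\epsilon$. From now on we use the unscaled variable.

### A.2 Two likely events

Fix the seed and all graphs. For $0\le g\le G+1$, let *run $g$* be the execution with only the first $g$ stages kept in (4). Run $G+1$ is the true run.

A point *opens* stage $g$ if $a_{g,J}>1/4$. It is *blind* to stage $g$ if

$$
\|(U_gU_g^\top)^{\otimes2^j}\hat x_{g,j}\|\le1/4\quad\text{for all }j.
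$$

Blindness implies $|a_{g,J}|\le1/4$ and $\operatorname{tr}\big((X^c_{g,j})^3\big)\le1/64$.

**Event $E_1$.** For all $g<g'$, every query and the output of run $g$ are blind to stage $g'$.

These points are independent of $U_{g'}$. For a fixed matrix $Z$,

$$
\mathbb E\|(U_{g'}U_{g'}^\top)^{\otimes2^j}Z\|^2\le\mathbb E\|(U_{g'}U_{g'}^\top\otimes I)Z\|^2=\frac{1+\nu\kappa}{M}\|Z\|^2. \tag{5}
$$

**Event $E_2$.** Take a stage $g$, a cone $\mathcal K(i,s,t)$, and a nonempty set $S$ of at most $C$ pairwise near cells. Start from the agents' states in run $g-1$ at the beginning of round $s$. Execute the sites of the cone in time order, answering calls with the first $g$ stages. Stop before any call by a cell outside $S$, or when the cap on calls is reached. The event $E_2$ says that no query in any such simulation opens its stage $g$.

Given $U_1,\dots,U_{g-1}$, each simulated query is a function of $(w_{g,c},\Pi_{g,c})_{c\in S}$, so Lemma 2 applies.

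The number of points involved in the two events is bounded independently of $\kappa$ and $M$. Choose $\kappa$ large and then $M$ large. Lemma 2, Markov's inequality applied to (5), and a union bound give $\Pr(E_1\cap E_2)\ge0.9$. These choices do not depend on the seed or the graphs. Assume both events hold.

### A.3 Constructing the sites

Consider a query of run $g\ge1$ that does not open stage $g$. By $E_1$, every factor $\Psi$ in a later stage vanishes there, together with its derivative. The query therefore receives its true answer. Induction along $\preceq$ gives the following.

> $(*)$ Suppose the true run opens stage $g$ at no site strictly preceding $(i,t)$. Then it agrees with run $g$ at all those sites. It also agrees at $(i,t)$, up to and including the choice of the first query that opens stage $g$, if there is one.

If the true run never opens stage $G$, it equals run $G$. Its output is then blind to stage $G+1$ and has a large gradient by Lemma 1. So suppose that it opens stage $G$.

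Call a site *$g$-minimal* if the true run opens stage $g$ there and at no strictly preceding site. Choose a $G$-minimal site $(i_G,t_G)$ and work backwards.

Let $(i_g,t_g)$ be $g$-minimal, with $g\ge2$. Some site $\preceq(i_g,t_g)$ opens stage $g-1$. Otherwise, by $(*)$, the query that opens stage $g$ would belong to run $g-1$, contradicting $E_1$. Let $(i_{g-1},t_{g-1})$ be such a site with the smallest round. It is $(g-1)$-minimal. Finally, put $(i_0,t_0)=(i_1,0)$.

Suppose (3) fails for some $g$. The cells that make calls in $\mathcal K(i_g,t_{g-1},t_g)$ then form a nonempty set $S$ of at most $C$ pairwise near cells.

By the choice of $t_{g-1}$ and $(*)$, the agents of this cone begin round $t_{g-1}$ in their states from run $g-1$. For $g=1$, these are the initial states. By $g$-minimality and $(*)$, all answers in the cone before the opening query are those of the first $g$ stages. The simulation for this cone and $S$ therefore reproduces the opening query. This contradicts $E_2$. ∎

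## B Proof of Theorems 2 and 3 and Corollary 1

### B.1 Geometry of spider networks

Let $h=\lfloor\frac14\log_7\nu_1\rfloor$.

**Fact 1.** Static and shuffled spider networks have the following properties.

1. $1-\alpha\asymp\rho^{-2}$.
2. In one epoch, information moves from a cell only to itself and its six neighbors. Hence a cone of depth less than $\rho$ meets at most $49$ cells.
3. The network is $h\rho$-spread.

*Proof.* For a function $\phi$ on agents, let $\mathcal D=\phi^\top\mathcal L\phi$. Adjacent centers are joined by edge-disjoint paths of length $2\rho+1$. By Cauchy–Schwarz and the gap of $\mathcal H$, the squared deviations of the center values from their mean sum to $O(\rho\mathcal D)$. The squared deviations of agents from their own centers sum to at most $\rho^2\mathcal D$. Since a cell has $O(\rho)$ agents, $\sum_i(\phi_i-\bar\phi)^2\lesssim\rho^2\mathcal D$.

Conversely, place tent functions of opposite signs on two of these paths. Then $\bar\phi=0$, $\mathcal D\lesssim\rho$ and $\|\phi\|^2\gtrsim\rho^3$. Since $W$ is positive semidefinite, part 1 follows.

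Part 2 holds because crossing a spider takes $2\rho$ rounds, and a cone of depth less than $\rho$ meets at most two epochs.

For part 3, call two cells near if their fibers are within distance $2h+2$ in $\mathcal H_1$. A cone of depth less than $h\rho$ meets at most $h+1$ epochs, so its cells are pairwise near. The fraction of cells near a given one is at most $4^{2h+2}/\nu_1\le16/\sqrt{\nu_1}\le\mu$. ∎

### B.2 Counting walks

The sites of Theorem 1 lie on one message trajectory, which we extend to rounds $0,\dots,R$ by waiting. Let $c_e$ be its cell at the start of epoch $e$. During that epoch, the trajectory stays in $c_e$ or an adjacent cell.

Order the six neighbors of every position. The walk $(c_e)$ is then encoded by its first cell and one of seven moves per epoch. There are at most $\nu7^{R/\rho}$ codes.

Below we *mark* certain epochs of each encoded walk. Suppose that epoch $e$ is marked with conditional probability at most $q_e$, where $q_e$ is determined by the past. For $\theta\ge1$, the process

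$$
\theta^{\,\text{number of marks so far}}\exp\Big(-(\theta-1)\sum_{e\text{ so far}}q_e\Big)
$$

is a supermartingale. Take $\theta=j/\Lambda$. The probability that a given walk has at least $j$ marks and $\sum_eq_e\le\Lambda$ is then at most $(3\Lambda/j)^j$. This bound is trivial when $j<\Lambda$.

If some walk has both properties with probability at least $1/4$, a union bound gives

$$
\frac R\rho\log7\ \ge\ j\log\frac{j}{3\Lambda}-\log(4\nu). \tag{6}
$$

### B.3 Proof of Theorem 2

Apply Theorem 1 with $r=\rho$ and $C=49$, so that $G\asymp T$. The sites exist with probability at least $0.4$. By Fact 1, the second alternative in (3) cannot hold when $t_g-t_{g-1}<\rho$. Hence consecutive sites are at least $\rho$ rounds apart, and

$$
R\ge\rho G. \tag{7}
$$

Mark epoch $e$ if an agent in $c_e$ or an adjacent cell is active during it. Given the active sets of earlier epochs, this has probability at most

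$$
q_e=\frac{7n}{\nu}\sum_{t\text{ in epoch }e}p_t.
$$

Thus $\sum_eq_e=7A/\nu$. The walk through the sites has at least $G$ marks, so (6) gives

$$
\frac R\rho\log7\ge G\log\frac{G\nu}{21A}-\log(4\nu).
$$

Since $\log(4\nu)\lesssim G$, adding a sufficiently large constant multiple of (7), divided by $\rho$, proves the theorem. ∎

### B.4 Proof of Theorem 3

Apply Theorem 1 with $r=h\rho$ and $C=49(h+1)$, so that $G\asymp T/\log\log\nu_1$. If $R\ge rG/2$, we are done. Assume otherwise.

With probability at least $0.3$, the sites exist and at most $10Q$ calls are made. On this event, at least $G/2$ of the intervals $[t_{g-1},t_g]$ are *short*, meaning of length less than $r$. Their cones have load greater than $C$.

**Marks.** Call a cell *informed* at epoch $e$ if information from a call in epochs $e-h,\dots,e-1$ can reach one of its agents by the start of epoch $e$. Let $I_e$ count these cells. Each call informs at most $7^h$ cells in each of $h$ epochs. On the event above,

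$$
\sum_eI_e\le10\,h7^hQ.
$$

Mark epoch $e$ if an informed cell other than $c_e$ is placed within distance two of $c_e$ in $\mathcal H$.

Condition on the seed, the instance and all earlier shuffles. These determine the informed cells and, for a fixed code, the cell $c_e$. Given also the new position of $c_e$, each other position holds a cell that is uniform among at least $\nu_2-1$ candidates. We may therefore take $q_e=96I_e/\nu_2$. Using $Q\le\nu_2T/\nu_1^2$ and $7^h\le\nu_1^{1/4}$, we get

$$
\sum_eq_e\le960\,h7^hT/\nu_1^2\le\Lambda:=T\nu_1^{-3/2}.
$$

**Every short interval meets a marked epoch.** Suppose a short interval meets only unmarked epochs $e_0,\dots,e_1$. Note that $e_1-e_0\le h$. Take a call in its cone, made in epoch $e'$, and a message trajectory from that call to $(i_g,t_g)$. For $e'<e\le e_1$, let $c'_e$ be the cell of this trajectory at the start of epoch $e$. Each $c'_e$ is informed.

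Both trajectories reach $(i_g,t_g)$, so $c'_{e_1}$ is within distance two of $c_{e_1}$. Since the epoch is unmarked, $c'_{e_1}=c_{e_1}$. The same argument, repeated backwards, gives $c'_e=c_e$ for all $e'<e\le e_1$.

Hence the calling cell is within distance two of $c_{e'}$ in epoch $e'$. If $e'=e_1$, this holds directly. The load is therefore at most $49(h+1)=C$, a contradiction.

**Conclusion.** By Fact 1 and (3), every interval has length at least $\rho$. An epoch thus meets at most two intervals, and the walk has at least $j=G/4$ marks. For large $\nu_1$ we have $j/(3\Lambda)\ge\nu_1$, so (6) gives

$$
\frac R\rho\log7\ge\frac G4\log\nu_1-\log(4\nu)\gtrsim\frac{T\log\nu_1}{\log\log\nu_1}.
$$

The last step uses $T\ge\log\nu$. ∎

### B.5 Proof of Corollary 1

Choose $\rho\asymp(1-\alpha)^{-1/2}$ and $\nu\asymp n/\rho$. For $T\ge\sqrt N$, the budgets are $O(\sqrt N\,T)$, and

$$
\frac{\nu T}{\sqrt N\,T}\asymp\frac{n}{\rho\sqrt{mn}}\asymp\sqrt\Gamma.
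$$

Theorem 2 gives the first claim. For the second, let $\nu_1$ be an even integer close to a small constant multiple of $\Gamma^{1/6}$. Since $\Gamma\lesssim n/\rho$, there is an even $\nu_2\ge\nu_1$ with $\nu_1\nu_2\asymp n/\rho$. Theorem 3 then applies. ∎

## C Proof of Theorem 4

For an inner loop started at $(x,s)$, define the tilted objective

$$
\tilde f(y)=f(y)+\langle s-\nabla f(x),y\rangle.
$$

The following lemma is proved in Appendix F.

**Lemma 3 (Inner loop errors).** Run the cone loop, or the walk loop with $b\ge c_1k^24^k$ for a large absolute constant $c_1$. There are reference sequences with $\bar y_0=x$ and $\bar y_{j+1}=\bar y_j-\eta\bar v_j$ such that, with $\Sigma=\sum_{j<k}\mathbb E\|\bar v_j\|^2$,

$$
\sum_{j<k}\mathbb E\|\bar v_j-\nabla\tilde f(\bar y_j)\|^2\le\frac{\Sigma}{100},\qquad
\sum_{j\le k}\mathbb E\|y_j-\bar y_j\|^2\le\frac{\eta^2\Sigma}{100}.
$$

**Gradient error.** Let $\Sigma_t$ be the expectation of $\Sigma$ in outer iteration $t$, and let $\Sigma_*=\sum_t\Sigma_t$. Lemma 3 and Cauchy–Schwarz give

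$$
\mathbb E\|x^{(t+1)}-x^{(t)}\|^2\le2\eta^2k\Sigma_t.
$$

Between full gradients, $s^{(t)}-\nabla f(x^{(t)})$ is a martingale. Its increment at time $t$ has second moment at most $L^2\mathbb E\|x^{(t)}-x^{(t-1)}\|^2/(k^2\tau)$ and affects at most $\tau$ iterations. Therefore

$$
k\sum_t\mathbb E\|s^{(t)}-\nabla f(x^{(t)})\|^2\le2\eta^2L^2\Sigma_*.
$$

Write $\xi_j=\bar v_j-\nabla f(\bar y_j)$, and let $\mathcal E$ be the sum of $\mathbb E\|\xi_j\|^2$ over all inner steps of all iterations. Lemma 3 and the last display give $\mathcal E\le0.03\,\Sigma_*$.

**Descent.** By smoothness and $\eta L=0.01$,

$$
f(\bar y_{j+1})\le f(\bar y_j)-0.495\,\eta\|\bar v_j\|^2+0.5\,\eta\|\xi_j\|^2.
$$

Replacing $\bar y_k$ by $y_k$ at the end of the loop costs

$$
f(y_k)-f(\bar y_k)\le\frac\eta{20}\|\nabla f(\bar y_k)\|^2+\frac{5.1}\eta\|y_k-\bar y_k\|^2,
$$

where $\|\nabla f(\bar y_k)\|^2\le3\|\bar v_{k-1}\|^2+2\|\xi_{k-1}\|^2$. Summing and taking expectations,

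$$
-\Delta\le\eta\big[(-0.495+0.15+0.051)\Sigma_*+0.6\,\mathcal E\big]\le-\eta\Sigma_*/4.
$$

Thus $\Sigma_*\le400L\Delta$. Since $\|\nabla f(y_j)\|\le\|\bar v_j\|+\|\xi_j\|+L\|y_j-\bar y_j\|$, the output satisfies $\mathbb E\|\nabla f\|^2\lesssim L\Delta/(Hk)$.

All choices below have $k\lesssim\log n\le T$, so $H=O(T/k)$ suffices. The outer loop then uses

$$
O\big(N+HN/\tau+Hk^2\tau\big)=O(N+\sqrt N\,T)
$$

calls. It remains to count rounds and inner calls.

**Any static network.** The matrix $(W+W^\top)/2$ has mixing rate at most $\alpha$. A Chebyshev polynomial in it, of degree $K=O(1/\sqrt{1-\alpha})$, gives an admissible $P$ [16]. All entries of $P^j$ are positive once $2^{-j}<1/n$, so the diameter $D$ is $O(K\log n)$. Aggregation over a breadth-first spanning tree takes $O(D)$ rounds.

Set $k=\max\{1,\lfloor\sqrt{D/K}\rfloor\}$. Then $k\le\sqrt n$, $k\lesssim\sqrt{\log n}$ and $D\le4k^2K$. Call an agent *light* if its ball of radius $kK$ contains at most $\sqrt n$ agents, and *heavy* otherwise.

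*Case 1: at least half the agents are light.* Use singleton clusters, $p=1$ and a random light apex. Only its ball of radius $kK$ computes, at a cost of at most $2\sqrt n$ calls per step.

*Case 2: more than half are heavy.* Choose a maximal family of disjoint balls of radius $kK$ with heavy centers. Every heavy agent is within $2kK$ of a center. Assign each agent within $3kK$ of a center to its nearest center, breaking ties in a fixed order. The resulting clusters are connected, have radius at most $3kK$, and contain the chosen balls.

Let $\pi_1>1/2$ be the fraction of heavy agents and $\pi_2$ the fraction of uncovered agents. These two sets are more than $kK$ apart, so the corresponding block of $P^k$ is zero. Testing $P^k$ against their indicator vectors gives

$$
0\ge\pi_1\pi_2-2^{-k}\sqrt{\pi_1\pi_2}.
$$

Hence $\pi_2\le2\cdot4^{-k}\le1/k$. The cone loop is admissible with $p=n^{-1/2}$ and a uniform apex. It uses at most $2\sqrt n$ expected calls per step.

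In both cases an outer iteration takes $O(D+k^2K)$ rounds. Thus $R=O(TkK)$, which proves part 1.

**Bounded-degree expanders.** Here $K=O(1)$. All agents are light for $k$ equal to a small multiple of $\log n$. Case 1 then takes $O(D+kK)=O(k)$ rounds per outer iteration, so $R=O(T)$.

**Spider networks.** In $O(\rho)$ rounds, the agents can average inside cells and perform one lazy averaging step on the current cell graph. A constant number of these steps gives an admissible $P$. A product of $O(\log\nu)$ such matrices has positive entries, so flooding takes $O(\rho\log\nu)$ rounds, with or without shuffles. In the cone loop, use the cells as clusters, $p=1/(6\rho+1)$ and a uniform apex.

On the static network, only $7^{O(k)}$ cells influence the apex. This is at most $\sqrt\nu$ when $k$ is a small multiple of $\log\nu$. Each cell makes at most two expected calls per step, and an outer iteration takes $O(\rho k)$ rounds. This completes part 2.

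On the shuffled network, fix the sequence of graphs, which is independent of the algorithm's samples. Use the walk loop with $k=\lceil\frac14\log_2\log\nu\rceil$ and $b=\lceil c_1k^24^k\rceil$. It makes $kb=O(\log\nu)$ visits, each taking $O(\rho)$ rounds and two calls. An outer iteration takes $O(\rho\log\nu)$ rounds, which proves part 3.

Finally, run the cone loop on the shuffled network with $k=\lceil\log\nu\rceil$, evaluating all terms of (2). This costs $2\nu$ expected calls per step and gives $R=O(\rho T)$. ∎

## D Proof of Lemma 1

**Smoothness and gap.** The map $x\mapsto x/\sqrt{1+\|x\|^2}$ is 1-Lipschitz, and its second derivative is bounded by an absolute constant. The trilinear forms $\operatorname{tr}(X_1X_2X_3)$ and $\langle X_3,X_1\otimes X_2\rangle$ are bounded by $\|X_1\|\|X_2\|\|X_3\|$. Hence $\Phi$ has bounded first and second derivatives on the product of unit balls, and every link has an absolutely bounded Hessian.

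Each link involves at most two blocks, and each block appears in at most two links. This gives $L_0$. Every link has absolute value at most $3$, which gives the gap.

**An ideal chain.** Let $F^\circ$ be (4) with $w_{g,c}$ replaced by $w_g$ and $\Pi_{g,c}$ by $w_gw_g^\top$. Then $X^c_{g,j}$ becomes $a_{g,j}Y_{g,j}$. A link between consecutive blocks with alignments $a,a'$ becomes

$$
\Psi(a^3)(1+a')\qquad\text{or}\qquad\Psi(a^3)\,a^2(1+a').
$$

Both expressions are nondecreasing in each of $a,a'\in(-1,1)$.

Take the first block with $a<1/2$, and drop its indices. The preceding alignment is at least $1/2$, so the links have total derivative $\theta\ge1/4$ with respect to $a$. With $\gamma=(1+\|x\|^2)^{-1/2}$, the gradient of $F^\circ$ in this block is

$$
\zeta=-\theta\gamma(Y-a\hat x)+x/16.
$$

If $\theta\gamma^2\ge1/16$, then

$$
\langle\zeta,Y\rangle=-\theta\gamma(1-a^2)+\frac a{16\gamma}\le-\frac{1-a^2-a}{16\gamma}\le-\frac1{64}.
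$$

Otherwise $\gamma<1/2$ and $\|x\|>\sqrt3$, so

$$
\Big\langle\zeta,\frac x{\|x\|}\Big\rangle\ge\frac{\|x\|}{16}-\theta\gamma^3\ge\frac{\sqrt3-1/2}{16}.
$$

In both cases $\|\zeta\|\ge1/64$.

**The decoys average out.** It suffices to show that $\nabla F$ and $\nabla F^\circ$ differ by $O(\sqrt\mu)$ in each block. Since the radial map is 1-Lipschitz, we may differentiate with respect to $\hat x$.

The first link of a stage is affine in $w_{g,c}w_{g,c}^\top$. By orthonormality and $\mu\nu\ge1$,

$$
\Big\|\frac1\nu\sum_cw_{g,c}w_{g,c}^\top-w_gw_g^\top\Big\|=\sqrt{3/\nu}\le\sqrt{3\mu}.
$$

For any other link, let $\mathcal P_c$ be the orthogonal projection $\hat x_{g,j}\mapsto X^c_{g,j}$, and let $\mathcal P_0$ be the projection onto $Y_{g,j}$. Then $\mathcal Q_c=\mathcal P_c-\mathcal P_0$ is also an orthogonal projection.

Complete the columns of $U_g$ to an orthonormal basis. All $\mathcal Q_c$ are diagonal in the resulting tensor basis. A basis tensor retained by some $\mathcal Q_c$ contains a factor $U_g\mathbf e_{c',l}$, and only cells near $c'$ can retain it. Hence, for every $Z$,

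$$
\frac1\nu\sum_c\|\mathcal Q_cZ\|^2\le\mu\|Z\|^2. \tag{8}
$$

The two block gradients of the link are $\mathcal P_c\nabla_1\Phi$ and $\nabla_2\Phi$, evaluated at $(\mathcal P_c\hat x_{g,j},\hat x_{g,j+1})$. By (8), replacing $\mathcal P_c$ by $\mathcal P_0$ in the argument changes their averages by $O(\sqrt\mu)$.

The gradient of $\Phi$ is now bounded and independent of $c$. By (8) again, replacing the outer $\mathcal P_c$ by $\mathcal P_0$ costs $O(\sqrt\mu)$. Choose $\mu$ so that the total error in a block is at most $1/128$. ∎

## E Proof of Lemma 2

Drop the stage index. Let $\mathcal F$ be the span of $\mathbf e_0$ and all $\mathbf e_{c,l}$ with $c\in S$. Let $\mathcal F'$ be the orthogonal complement in $\mathcal F$ of the vectors $\mathbf e_0+\mathbf e_{c,1}$, $c\in S$. Then $\dim\mathcal F'=1+|S|(\kappa-1)\ge\kappa$.

Let $O$ be an independent uniform orthogonal transformation of $\mathcal F'$, extended by the identity. The isometry $UO$ has the same law as $U$. It gives the cells of $S$ the same hints. It also gives them the same projections, because these cells are pairwise near, so the range of each $\Pi_c$ contains $U\mathcal F$. We may therefore fix $U$ and $X$, and take the hidden direction to be $UO\mathbf e_0$.

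Write $\mathbf e_0=\mathbf a+\mathbf b$, where

$$
\mathbf b=\frac{\mathbf e_0-\sum_{c\in S}\mathbf e_{c,1}}{|S|+1}\in\mathcal F',\qquad
\mathbf a\perp\mathcal F',\qquad\|\mathbf a\|^2=\frac{|S|}{|S|+1}.
$$

Put $q=2^{J+1}$. Identifying matrices with tensors, we have

$$
\langle X,Y_J\rangle=\langle X',(\mathbf a+O\mathbf b)^{\otimes q}\rangle
$$

for a fixed $X'$ with $\|X'\|\le1$. The deterministic part is small:

$$
\|\mathbf a^{\otimes q}\|\le\exp\big(-2^J/(C+1)\big)\le\exp(-3)<1/8.
$$

Let $Z=(\mathbf a+O\mathbf b)^{\otimes q}-\mathbf a^{\otimes q}$, and let $Z'$ be an independent copy, built from $O'$. Then

$$
|\langle Z,Z'\rangle|=\Big|\big(\|\mathbf a\|^2+\langle O\mathbf b,O'\mathbf b\rangle\big)^q-\|\mathbf a\|^{2q}\Big|\le q\,|\langle O\mathbf b,O'\mathbf b\rangle|.
$$

Since $\mathbb E\langle O\mathbf b,O'\mathbf b\rangle^2\le1/\kappa$, viewing $Z$ as a vector gives

$$
\mathbb E\langle X',Z\rangle^2\le\|\mathbb EZZ^\top\|=\big(\mathbb E\langle Z,Z'\rangle^2\big)^{1/2}\le q/\sqrt\kappa.
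$$

The event $\langle X,Y_J\rangle>1/4$ requires $\langle X',Z\rangle>1/8$. By Markov's inequality, its probability is at most $64q/\sqrt\kappa$. ∎

## F Proof of Lemma 3

### F.1 The cone loop

We analyze (2) with all terms evaluated, since this returns the same points. That execution is independent of the apex. Let $\bar y_j$ and $\bar v_j$ be the averages of $u^j$ and $v^j$ over agents, so that $\bar y_{j+1}=\bar y_j-\eta\bar v_j$.

**Consensus errors.** Write $|u|^2=\frac1n\sum_i\|u_i\|^2$ and define

$$
\mathsf U^2=\sum_{j\le k}\mathbb E|u^j-\mathbf 1\otimes\bar y_j|^2,\quad
\mathsf V^2=\sum_{j<k}\mathbb E|v^j-\mathbf 1\otimes\bar v_j|^2,\quad
\mathsf Z^2=\sum_{j<k}\mathbb E|u^{j+1}-u^j|^2.
$$

Given the past, the $\delta_i^j$ are independent. Their means have norm at most $L\|u_i^{j+1}-u_i^j\|$, and their variances are at most $L^2\|u_i^{j+1}-u_i^j\|^2/p$. Averaging over a cluster of size at least $1/p$ cancels the factor $1/p$. Hence

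$$
\mathbb E|\mathsf{Avg}\,\delta^j|^2\le2L^2\,\mathbb E|u^{j+1}-u^j|^2.
$$

The initial consensus errors are zero. The contraction of $P$ and Minkowski's inequality give

$$
\mathsf U\le\tfrac12(\mathsf U+\eta\mathsf V),\qquad
\mathsf V\le\tfrac12\mathsf V+\sqrt2L\mathsf Z,\qquad
\mathsf Z\le2\mathsf U+\eta\sqrt\Sigma.
$$

With $\eta L=0.01$, these imply $\mathsf Z\le1.1\eta\sqrt\Sigma$ and $\mathsf U\le0.04\eta\sqrt\Sigma$. The apex is uniform on at least half the agents, so

$$
\sum_{j\le k}\mathbb E\|y_j-\bar y_j\|^2\le2\mathsf U^2\le\eta^2\Sigma/100.
$$

**Gradient estimation errors.** Both $P$ and $\mathsf{Avg}$ preserve averages, and the conditional means of $\delta_i^j$ telescope. Thus

$$
\bar v_j-\nabla\tilde f(\bar y_j)=\frac1n\sum_{i\text{ covered}}\big[\nabla f_i(u_i^j)-\nabla f_i(\bar y_j)\big]-\frac1n\sum_{i\text{ uncovered}}\big[\nabla f_i(\bar y_j)-\nabla f_i(x)\big]+\omega_j,
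$$

where $\omega_j$ is a martingale with $\mathbb E\|\omega_j\|^2\le L^2\mathsf Z^2/(pn)$.

Measure each term in the norm $(\sum_{j<k}\mathbb E\|\cdot\|^2)^{1/2}$.

- The first is at most $L\mathsf U$.
- The second is at most $\eta L\sqrt\Sigma$, because the uncovered fraction is at most $1/k$ and $\mathbb E\|\bar y_j-x\|^2\le\eta^2k\Sigma$.
- The third is at most $L\mathsf Z$, because $pn\ge k$.

Their sum is at most $\sqrt\Sigma/10$, as required.

### F.2 The walk loop

Let $(\bar y_j)$ be exact gradient descent on $\tilde f$, so that $\bar v_j=\nabla\tilde f(\bar y_j)$. The first inequality is immediate. This sequence does not depend on the walk, and $\|\bar y_j-x\|^2\le\eta^2k\Sigma$. Define

$$
\chi_j(z)=\nabla\ell(\bar y_j;z)-\nabla\ell(x;z)-\nabla f(\bar y_j)+\nabla f(x).
$$

Let the token move on a fixed time schedule. For any fixed sequence of graphs, its transition matrices are doubly stochastic and contract mean-zero functions by an absolute factor $\sigma<1$. Each sample is therefore uniform. For two samples taken $l\ge0$ visits apart,

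$$
|\mathbb E\langle\chi_j(z),\chi_j(z')\rangle|\le\sigma^lL^2\|\bar y_j-x\|^2.
$$

The average $\bar\chi_j$ over the $b$ samples of step $j$ thus satisfies $\mathbb E\|\bar\chi_j\|^2\lesssim k\Sigma/b$.

Since each sample loss is $L$-smooth,

$$
\|y_{j+1}-\bar y_{j+1}\|\le(1+\eta L)\|y_j-\bar y_j\|+\eta\|\bar\chi_j\|.
$$

Iterating and applying Minkowski's inequality gives

$$
\sum_{j\le k}\mathbb E\|y_j-\bar y_j\|^2\lesssim\frac{k^24^k}{b}\,\eta^2\Sigma.
$$

This is at most $\eta^2\Sigma/100$ when $c_1$ is large enough. ∎
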